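# The Size of the Max-Weight Sensitivity Constant, with Applications to Input-Queued Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifnassab, Tsitsiklis and Golestani proved that the distance between Max-Weight queues and a fluid solution is at most a constant multiple of the cumulative arrival fluctuation. The constant depends on the network and was not estimated. We study it for single-hop networks with $n$ queues and 0/1 service vectors. Its worst-case value in this class is $n^{(1/2+o(1))n}$, whether the fluid rates are constant or time-varying. For the $N\times N$ input-queued switch, it is at least $2^{\Omega(N)}$ with constant rates, and lies between $2^{\Omega(N^2)}$ and $2^{O(N^2\log N)}$ with time-varying rates. In particular, for every deterministic tie-breaking rule, there is traffic that an offline schedule serves with $O(N^2)$ packets per queue, and on which maximum weight matching, started empty, accumulates $2^{\Omega(N^2)}$ packets.

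## 1. Introduction

This paper concerns the constant in the fluctuation bound of Sharifnassab, Tsitsiklis and Golestani [13] for the Max-Weight (MW) policy. Let $Q(\cdot)$ be the queue process driven by arrivals $A(\cdot)$, and let $q(\cdot)$ be the fluid solution with rate $\lambda$ and the same initial state. Their bound is

$$\|Q(k)-q(k)\|\le C\Big(1+\|\lambda\|+\max_{t<k}\Big\|\sum_{\tau=0}^{t}\big(A(\tau)-\lambda\big)\Big\|\Big),\tag{1}$$

where the *sensitivity constant* $C$ depends only on the network. The linear dependence on the fluctuation is optimal, so any quantitative improvement must come from $C$. One might hope for a constant polynomial in the network size, at least for a network as regular as the input-queued switch. We show that no such bound exists.

### 1.1. General Background

The MW policy [14] serves a feasible set of queues of largest total length. In a switch, this is a maximum weight matching. The bound (1) is derived from a sensitivity theorem for piecewise constant subgradient systems [12], which is proved by induction on the dimension and gives no explicit constant. That theorem can fail when there are infinitely many pieces [11].

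### 1.2. Related Literature

Polynomial backlog estimates for MW in a switch are available under stochastic assumptions, both in steady state [10] and over finite horizons [8]. They depend on the distance to capacity or on the horizon, whereas (1) depends on neither. Exponentially large MW queues have been exhibited in adversarial network models, at critical load [2] and with link rates chosen by the adversary [9]. We know of no published superpolynomial lower bound for the switch.

Our upper bound uses a method from the theory of polyhedral Skorokhod maps and stop operators [4, 5, 7], namely a Lyapunov function built from distances to subspaces. We calibrate that function with lattice volumes, which yields the sharp exponent. The matching example uses the ill-conditioned 0/1 matrices of Alon and Vu [1], who build on Håstad [6].

### 1.3. Preview of Results

We consider single-hop networks with 0/1 service vectors. Let $C^*\ge C$ be the best constant in (1) when $\lambda$ may vary with time.

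(a) With $n$ queues, the worst-case values of $C$ and $C^*$ are both $n^{(1/2+o(1))n}$; cf. Theorem 1.

(b) For the $N\times N$ switch, $2^{\Omega(N^2)}\le C^*\le 2^{O(N^2\log N)}$; cf. Theorem 2. The same bounds hold for the worst-case ratio of the MW backlog to the best offline backlog; cf. Corollary 1.

(c) For the switch with constant rates, $C\ge 2^{\Omega(N)}$. Fluctuations of a bounded number of packets per queue can drive the state exponentially far from the set of invariant states; cf. Theorem 3.

The switch examples borrow two ideas from circuit design. One is the Marx generator, in which capacitors are charged from a common source and discharged in series. The other is the addressing of a memory array by row and column. It lets an amplifier of fixed size use $\Omega(N^2)$ queues as storage, doubling the amplitude once for each of them.

### 1.4. Outline

Section 2 describes the model. Sections 3 and 4 state the results, and Sections 5 and 6 prove them. Section 7 discusses limitations and open problems.

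## 2. System Model and Preliminaries

### 2.1. Notation and Conventions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $|\cdot|$ for the $\ell_1$ norm. Matrices are treated as vectors. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere.

### 2.2. The Network Model and the MW Policy

A *unit-rate network* is a nonempty set $\mathcal S\subseteq\{0,1\}^n$ of schedules that is closed under setting components to zero. Let $\mathcal S(x)$ be the set of maximizers of $\langle x,\mu\rangle$ over $\mu\in\mathcal S$. Under MW,

$$Q(t+1)=Q(t)+A(t)-m(t),\qquad m(t)=\min\big(\mu(t),Q(t)\big),\qquad \mu(t)\in\mathcal S(Q(t)),$$

where $A(t)\in\mathbb R^n_+$. The $N\times N$ *switch* has $n=N^2$, and its schedules are the 0/1 matrices with at most one 1 in each row and column.

Ties are broken by an arbitrary deterministic rule, which may depend on the past. Our lower bounds hold for every such rule, with an arrival sequence that depends on the rule.

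### 2.3. The Fluid Model

Given rates $\lambda(0),\lambda(1),\ldots\in\mathbb R^n_+$, a *fluid solution* is an absolutely continuous non-negative function that satisfies

$$\dot q(t)\in\lambda(\lfloor t\rfloor)-\mathrm{Conv}\,\mathcal S(q(t))\quad\text{a.e.}$$

For constant rates, this is the usual fluid model [13, Proposition 2], and $\mathcal I(\lambda)$ denotes its set of constant solutions. If $q(0)=0$ and every $\lambda(t)$ lies in $\mathrm{Conv}\,\mathcal S$, then $q\equiv0$.

Let $C^*$ be the least constant such that, for all arrivals, rates and initial states $Q(0)=q(0)$,

$$\|Q(k)-q(k)\|\le C^*\Big(1+\max_{t<k}\|\lambda(t)\|+\max_{t<k}\Big\|\sum_{\tau=0}^{t}\big(A(\tau)-\lambda(\tau)\big)\Big\|\Big).\tag{2}$$

Let $C$ be the least constant in (1). We call $A(\cdot)$ *$\sigma$-regular for* $\lambda(\cdot)$ if every component of $\sum_{\tau\le t}(A(\tau)-\lambda(\tau))$ lies in $[-\sigma,\sigma]$, for all $t$.

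## 3. Main Result: The Worst-Case Constant

**Theorem 1 (Unit-Rate Networks).**

(a) *Every unit-rate network with $n$ queues satisfies $C\le C^*\le 3n\,(3\sqrt n)^n$.*

(b) *There are unit-rate networks with $n$ queues for which $C\ge n^{(1/2-o(1))n}$, as $n\to\infty$.*

Part (a) also extends (1) to time-varying rates for this class. The network in Part (b) has a single knapsack constraint, and it starts empty.

## 4. Input-Queued Switches

In this section, $c>0$, $\sigma_0$ and $N_0$ are absolute constants. We consider an $N\times N$ switch with $N\ge N_0$, operating under MW from $Q(0)=0$.

**Theorem 2 (Time-Varying Rates).** *There are permutation matrices $\lambda(t)$ and integer arrivals that are $\sigma_0N^2$-regular for $\lambda(\cdot)$, such that $|Q(t)|\ge 2^{cN^2}$ for all sufficiently large $t$. Consequently,*

$$2^{\Omega(N^2)}\le C^*\le 2^{O(N^2\log N)}.$$

**Corollary 1 (Comparison with Offline Scheduling).** *If some schedule keeps every queue at most $\sigma$, where $\sigma\ge1$, then MW keeps $|Q(t)|\le 2^{O(N^2\log N)}\sigma$. There are arrivals for which $\sigma=O(N^2)$ is achievable and MW reaches $|Q(t)|\ge2^{cN^2}$.*

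*Proof.* For the first claim, apply Theorem 1(a) with $\lambda(t)$ equal to the service delivered by the given schedule. For the second, take the arrivals of Theorem 2. Using the schedule $\lambda(t-1)$ in slot $t$ keeps every queue at most $2\sigma_0N^2+1$. ∎

**Theorem 3 (Constant Rates).** *There are a doubly stochastic matrix $\lambda$, integer arrivals that are $\sigma_0$-regular for $\lambda$, and a time $t^*$, such that*

$$\mathrm{dist}\big(Q(t^*),\mathcal I(\lambda)\big)\ge2^{cN}\qquad\text{and}\qquad |Q(t)|\ge2^{cN}\ \text{ for all }t\ge t^*.$$

*Consequently, $C\ge2^{\Omega(N)}$.*

In both theorems, the lower bound on the constant follows because $q\equiv0$, $\|Q\|\ge|Q|/N$, and the factor in parentheses in (1) or (2) is polynomial in $N$. The upper bound on $C^*$ is Theorem 1(a).

## 5. Proof of Theorem 1

### 5.1. A Bound for Integer Directions

**Lemma 1.** *Let $D\subset\mathbb Z^n$ be a set of vectors of norm at most $\Delta$, where $\Delta\ge1$, and let $s>0$. Let $z(\cdot)$ be Lipschitz, with $z(0)=0$. Suppose that for almost every $t$, the vector $-\dot z(t)$ is a non-negative combination of vectors $d\in D$ with $\langle z(t),d\rangle\ge-s$. Then $\|z(t)\|\le s(3\Delta)^n$ for all $t$.*

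*Proof.* Let $V$ range over the subspaces spanned by subsets of $D$, and let $P_V$ be the orthogonal projection onto $V$. Let $\mathrm{vol}(V)$ be the least volume of a parallelepiped spanned by a basis of $V$ taken from $D$, with $\mathrm{vol}(\{0\})=1$. The Gram determinant of such a basis is a positive integer, so $1\le\mathrm{vol}(V)\le\Delta^{\dim V}$. Define

$$r_V=\frac{s(3\Delta)^{\dim V}}{\mathrm{vol}(V)}\in\big[s,\ s(3\Delta)^n\big],\qquad \Psi(z)=\max_V\big(\|z-P_Vz\|^2+r_V^2\big).$$

Suppose that $V$ attains the maximum at $z$. Comparison with $\{0\}$ gives $\|P_Vz\|\le r_V$. Take $d\in D\setminus V$ with $\langle z,d\rangle\ge-s$, and let $d'=d-P_Vd$. Then

$$\langle z,d'\rangle\ge-s-\Delta r_V\ge-2\Delta r_V.$$

Let $W=V+\mathbb Rd$. Since $\mathrm{vol}(W)\le\mathrm{vol}(V)\|d'\|$, we have $r_W\|d'\|\ge3\Delta r_V$. Comparison with $W$ gives

$$\langle z,d'\rangle^2\ge\|d'\|^2\big(r_W^2-r_V^2\big)\ge8\Delta^2r_V^2.$$

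The two inequalities force $\langle z-P_Vz,d\rangle=\langle z,d'\rangle>0$. For $d\in V$, we have $\langle z-P_Vz,d\rangle=0$. Hence $\Psi(z(t))$ is non-increasing, and $\|z(t)\|^2\le\Psi(0)\le s^2(3\Delta)^{2n}$. ∎

### 5.2. Proof of Part (a)

Fix $k$, and let $\Theta$ be the factor in parentheses in (2). Write $\dot q(t)=\lambda(\lfloor t\rfloor)-\nu(t)$, and let

$$z(t)=\int_0^t\big(\nu(\tau)-m(\lfloor\tau\rfloor)\big)\,d\tau.$$

For $j=\lfloor t\rfloor$,

$$Q(j)-q(t)=z(t)+\sum_{\tau<j}\big(A(\tau)-\lambda(\tau)\big)+(t-j)\big(m(j)-\lambda(j)\big).\tag{3}$$

The vector $m(j)$ is a convex combination of schedules $\mu'$ obtained from $\mu(j)$ by dropping queues of length less than one. Each such $\mu'$ has weight within $n$ of the maximum. Thus, for $\nu'\in\mathcal S(q(t))$, the vector $d=\mu'-\nu'$ satisfies $\langle Q(j)-q(t),d\rangle\ge-n$. Since $\|d\|\le\sqrt n$, Eq. (3) gives $\langle z(t),d\rangle\ge-2n\Theta$ for $t<k$.

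The vector $-\dot z(t)$ is a convex combination of such vectors $d$. Lemma 1 yields $\|z(k)\|\le2n\Theta(3\sqrt n)^n$, and (3) at $t=k$ completes the proof. ∎

### 5.3. Proof of Part (b)

Alon and Vu [1] proved that the largest absolute value $\chi$ of an entry of the inverse of an invertible $n\times n$ 0/1 matrix is $n^{(1/2+o(1))n}$. Take an extremal matrix, and form the simplex whose vertices are its columns and the origin. The rows of the inverse are gradients of barycentric coordinates, and the norm of such a gradient is the reciprocal of the corresponding height. Thus the least height $h$ is at most $1/\chi$.

Let $\mu_0$ be a vertex of height $h$, and let $\mu_1,\ldots,\mu_n$ be the others. Let $p$ be the unit normal pointing from $\mu_0$ to the opposite facet. After reflections $x_i\mapsto1-x_i$, we may assume that $p\ge0$. Since $h$ is the least height,

$$\mu_0+hp=\sum_{j=1}^n\theta_j\mu_j,\qquad\sum_j\theta_j=1,\qquad|\theta_j|\le1.\tag{4}$$

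Define

$$\lambda=\frac1n\sum_{j=1}^n\mu_j,\qquad\mathcal S=\big\{\mu\in\{0,1\}^n:\langle p,\mu\rangle\le\langle p,\lambda\rangle\big\}.$$

For large $n$, every $\lambda_i$ is at least $1/n$. Otherwise the facet would lie in a coordinate hyperplane, and $h$ would equal 1.

Let $Q(0)=0$. Suppose that $\|Q(t)\|\le1/h$ for all $t$, under all integer arrivals that are $8n^6$-regular for $\lambda$. Call a slot *wasteful* if $\langle p,m(t)\rangle<\langle p,\lambda\rangle$. Since $m(t)$ lies in the finite set $\mathcal S$ and $\langle p,Q(t)\rangle$ is bounded, only finitely many slots can be wasteful. We obtain a contradiction by repeating the following three steps. Write

$$g_j=\max_{\mu\in\mathcal S}\langle Q,\mu-\mu_j\rangle\ge0,\qquad j=0,\ldots,n.$$

*Step 1.* Send $\mu_1,\ldots,\mu_n$ repeatedly, one per slot. When $\mu_j$ is sent, $\|Q\|^2$ increases by at most $n-2g_j$. Hence there is a round of $n$ slots in which these values of $g_j$ sum to at most $n^2$. Stop at the end of that round.

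Each $g_j$ changes by at most $n$ per slot, so now $\sum_{j\ge1}g_j\le2n^3$. By (4),

$$g_0\le2n^3+h\|Q\|\le3n^3.$$

Let $J$ be the set of queues outside $\mu_0$ that can be added to $\mu_0$ without leaving $\mathcal S$. Each of them holds at most $g_0$ packets.

*Step 2.* Send the batch $b\mu_0$, where $b=8n^5$, and then nothing for $T=3n^4+1$ slots. In these $T$ slots, a schedule $\mu$ that omits a queue of $\mu_0$ satisfies

$$\langle Q(t),\mu-\mu_0\rangle\le3n^3-b+nT<0.$$

Thus $m(t)\ge\mu_0$. A slot that is not wasteful must therefore serve a packet in $J$. There are fewer than $T$ such packets, so some slot is wasteful.

*Step 3.* Wait until the last of the $nb$ slots that begin with the batch, and send $nb\lambda-b\mu_0\ge0$. The cumulative fluctuation returns to zero.

These arrivals are $8n^6$-regular, which gives the contradiction. Hence $\|Q(t)\|>\chi$ is attainable while $q\equiv0$, and $C\ge\chi/(10n^7)$. ∎

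## 6. Proofs of Theorems 2 and 3

We first introduce a continuous control problem, and show that its trajectories can be imposed on a switch that starts empty. We then construct two trajectories that travel far.

### 6.1. Cycles and Runs

We identify input $i$ and output $i$ as *port* $i$. A directed cycle on two or more ports is identified with the matrix

$$d=\sum_{i\to j}(E_{ij}-E_{ii}),$$

where the sum is over its arcs. Then $I+d$ is a permutation matrix. The product $\langle d,d'\rangle$ counts common ports and common arcs, so it is non-negative. We call $\langle z,d\rangle$ the *weight* of $d$ at $z$.

**Definition 1 (Simple Family).** A family $\mathcal D$ of cycles is *simple* if:

(i) each cycle has a designated arc that lies on no other cycle, and the remaining arcs form an undirected forest;

(ii) no cycle has all of its ports on another cycle.

Subfamilies of a simple family are simple, and its cycles are linearly independent.

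Moreover, a permutation matrix supported on the diagonal and the arcs of $\mathcal D$ equals $I+\sum_{d\in J}d$, for a set $J\subseteq\mathcal D$ of disjoint cycles. To see this, subtract the cycles whose designated arcs it uses. The off-diagonal remainder is a circulation on a forest, so it vanishes. Non-negativity of the diagonal then forces the cycles to be disjoint.

**Definition 2 (Run).** A *run* of $\mathcal D$ with *tolerance* $s\ge0$ is a path in $\mathrm{span}\,\mathcal D$, defined on a compact interval, of the form

$$z(\theta)=z(0)+\sum_{d\in\mathcal D}\big(x_d^+(\theta)-x_d^-(\theta)\big)d.$$

The functions $x_d^\pm$ are Lipschitz, non-decreasing and initially zero. For every $d\in\mathcal D$, we require that:

- $\langle z,d\rangle\le s$ throughout;
- $x_d^-$ is constant on any interval where $\langle z,d\rangle<-s$.

The run is *steady*, with rates $\epsilon_d\ge0$, if $x_d^+=\epsilon_d\tau$ for a common non-decreasing clock $\tau(\cdot)$.

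Increasing $x_d^-$ is called *firing* $d$. Firing raises no weight.

We use the standard existence theorem for normal reflection in a closed convex set [3]. In our setting, it states that if all initial weights are non-positive and $x^+$ is piecewise linear and non-decreasing, then some $x^-$ completes it to a run with tolerance 0.

**Lemma 2 (Return to Zero).** *Fix positive rates. From any point of $\mathrm{span}\,\mathcal D$ with weights at most $s$, a steady run with tolerance $s$ leads to $0$.*

*Proof.* With the clock stopped, fire in turn each cycle of positive weight until its weight is zero. Then run the clock at unit speed, with normal reflection. For some $\kappa>0$,

$$\langle z,\dot z\rangle=-\sum_d\epsilon_d|\langle z,d\rangle|\le-\kappa\|z\|,$$

so $z$ reaches $0$ in finite time. ∎

The next lemma turns a momentary positive weight into a stored negative one.

**Lemma 3 (Charging).** *Let $\mathcal D\cup J$ be a simple family, with $\mathcal D$ and $J$ disjoint. Suppose that a run $\Pi$ of $\mathcal D$, with tolerance $s\ge1$, leads from $0$ to a point where every $d\in J$ has weight at least $V$. Then a run of $\mathcal D\cup J$, with tolerance $s$, leads from $0$ to a point $\zeta$ such that*

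$$\zeta\perp\mathcal D,\qquad\langle\zeta,d\rangle\le-V-\tfrac12\quad\text{for all }d\in J.$$

*If $\Pi$ is steady with positive rates, the new run can be taken steady, with the same rates on $\mathcal D$ and zero rates on $J$.*

*Proof.* Write the state as $z'+\zeta$, with $z'\in\mathrm{span}\,\mathcal D$ and $\zeta\perp\mathcal D$. Moves along $\mathcal D$ change only $z'$, and the weights of $\mathcal D$ depend only on $z'$.

A *pass* brings $z'$ to zero by Lemma 2, follows $\Pi$, and brings $z'$ to zero again. We interrupt the pass as soon as some $d\in J$ has weight at least $-1/2$, possibly at its start. We then stop the clock, fire $d$ by the amount $1/(2\|d\|^2)$, and begin a new pass. The weights of $J$ stay non-positive, and a cycle of $J$ is fired only at weight at least $-1$. Thus this procedure produces a run.

Each interruption lowers the coefficient of a cycle of $J$ by a fixed amount, and these coefficients never increase. Lemma 1, with $D=\pm(\mathcal D\cup J)$, shows that the state remains bounded. Hence some pass is completed. At the end of $\Pi$ in that pass,

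$$V+\langle\zeta,d\rangle\le\langle z'+\zeta,d\rangle<-\tfrac12,\qquad d\in J.$$

The pass ends at $\zeta$. ∎

### 6.2. From Runs to Arrivals

For a simple family $\mathcal D$, let $P$ be the orthogonal projection onto its span, and let $L$ be the largest number of ports on a cycle. Define

$$\Gamma=\max_{d}\sum_{d'}\langle d,d'\rangle,\qquad\beta=2\Gamma+3,\qquad\sigma=(L+2)\beta.$$

**Proposition 1 (Realization).** *Suppose that a run with tolerance 2 leads from $0$ to $z^*$.*

(a) *There are permutation matrices $\lambda(t)$, integer arrivals that are $\sigma$-regular for $\lambda(\cdot)$, and a time $t^*$, such that the switch started empty satisfies*

$$\|PQ(t^*)\|\ge\|z^*\|-\beta(|\mathcal D|+N),\tag{5}$$

*and $|Q(t)|$ is non-decreasing for $t\ge t^*$.*

(b) *If the run is steady with positive rates, the arrivals can also be made $\sigma$-regular for a constant $\lambda$. This $\lambda$ is a convex combination, with positive coefficients, of $I$ and the matrices $I+d$, $d\in\mathcal D$.*

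*Proof.* We take $\lambda(t)\in\{I\}\cup\{I+d:d\in\mathcal D\}$ and

$$A(t)=\lambda(t)+\mathrm{diag}\big(u(t+1)-u(t)\big),\qquad u(0)=0.$$

A component of the integer vector $u$ decreases only when $\lambda(t)=I$, and then by one, so $A(t)\ge0$. Since tie-breaking is deterministic, $A(t)$ may depend on $m(t)$. In slot 0 we move $u$ to its *rest* value $(\beta,\ldots,\beta)$.

Let $X=Q-\mathrm{diag}(u)$, and call $\langle X,d\rangle$ the *nominal weight* of $d$. Then

$$\langle Q,d\rangle=\langle X,d\rangle-\sum_{i\text{ on }d}u_i.\tag{6}$$

Call a slot *full* if $N$ packets are served. In a full slot, $m(t)=I+\sum_{d\in J}d$ for a set $J$ of disjoint cycles, which we say are *served*. By maximality, a served cycle has $\langle Q,d\rangle\ge0$. If no cycle is served, then $\langle Q,d\rangle\le0$ for all $d$.

*Two operations.* Offer$(d)$ is a single slot with $\lambda(t)=I+d$ and $u$ at rest.

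Fire$(d)$ is applied when $\langle X,d\rangle>-\beta$, and uses $\lambda(t)=I$ throughout. In its first slot, raise $u_i$ to $(L+1)\beta$ at every port not on $d$. Choose one port $i_0$ on $d$, and lower $u_{i_0}$ by one per slot as long as $m(t)=I$. In the first slot with $m(t)\ne I$, reset $u_{i_0}$ to $\beta$. Then lower the other components to $\beta$, one unit per slot.

If $u_{i_0}$ reaches $-L\beta$, then (6) is positive and $m(t)\ne I$. Thus the operation takes boundedly many slots, and $|u_i|\le(L+1)\beta$ at all times.

By Definition 1(ii), the sum in (6) is at least $\beta$ for every other cycle throughout the operation. After the reset, this also holds for $d$. Consequently, if all slots are full and all nominal weights are less than $\beta$, then Fire$(d)$ serves $d$ exactly once and serves no other cycle.

*Attempts.* An attempt *fails* if one of its slots is not full. We then finish the current operation and begin a new attempt.

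An attempt first applies Fire to cycles of positive nominal weight, until there are none. Each application serves some cycle of positive nominal weight. This lowers the integer $\sum_d\max(\langle X,d\rangle,0)$, so this stage terminates.

Next, consider the run that leads from $PX$ to $0$ by Lemma 2, and then to $z^*$. Fix offsets $\phi_d\in[0,1)$, equal to zero in Part (a). In order of increasing $\theta$:

- apply Offer$(d)$ whenever $x_d^++\phi_d$ reaches a new positive integer;
- apply Fire$(d)$ whenever $x_d^-$ reaches a new positive integer.

Before and after each operation, the numbers of offers and firings of each $d$ are within one of $x_d^+(\theta)$ and $x_d^-(\theta)$. By induction, the nominal weights are within $2\Gamma$ of the weights in the run. They are therefore less than $\beta$, and a cycle about to be fired has nominal weight greater than $-\beta$. So every operation has its intended effect, unless the attempt fails.

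A successful attempt ends with $\|PX-z^*\|\le2\sum_d\|d\|\le\beta|\mathcal D|$ and $u$ at rest, which gives (5). From then on we keep $u$ at rest. Each slot brings $N$ packets, so $|Q(t)|$ cannot decrease.

*Some attempt succeeds.* The arrivals are $\sigma$-regular for $\lambda(\cdot)$. By Theorem 1(a), $X$ stays in a finite set determined by $N$ and $\sigma$. The sum of the entries of $X(t)$ equals $\sum_{\tau<t}(N-|m(\tau)|)$. Hence only finitely many slots are not full, and Part (a) follows.

*Constant rates.* Rescale the clock so that all $\epsilon_d\le1$, and use these rates in Lemma 2. Fix one return run for each relevant state in the finite set above. The number of slots used by the operations of an attempt then has a bound that does not depend on the offsets or on inserted idle slots.

Divide time into frames of $T$ slots, where $T$ exceeds this bound by more than $|\mathcal D|+1$. Begin each attempt at the start of a frame $f\ge1$, with $\phi_d$ equal to the fractional part of $f\epsilon_d$. Perform an operation with parameter $\theta$ in the frame $g$ such that $g<f+\tau(\theta)\le g+1$. Operations that precede any advance of the clock go in frame $f$.

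With this timing, $d$ is offered $\lfloor(g+1)\epsilon_d\rfloor-\lfloor g\epsilon_d\rfloor$ times in frame $g$. If an attempt ends in a frame, or none is in progress, make the offers still needed to reach this count. In all unused slots, let $\lambda(t)=I$ and keep $u$ at rest. During an attempt, such a slot leaves $X$ unchanged if it is full.

The number of offers of $d$ before time $t$ is now within 2 of $\epsilon_dt/T$. Each matrix entry belongs to at most $\Gamma$ cycles. Thus the arrivals are $\sigma$-regular for $\lambda=I+\sum_d\epsilon_dd/T$. ∎

### 6.3. Proof of Theorem 2

A *segment* is an ordered list of ports, and distinct segments are disjoint. For a concatenation $W$ of segments, let $[W]$ be the cycle that traverses $W$ and returns to its start through one additional port used by no other cycle.

Let $K=42$, and let $\ell$ be a large absolute constant. We use the following segments:

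- $Y_m,G_m,Z_m$ for $m\le K$, each of *size* 1;
- $R_i,T_j$ for $i,j\le M$, each of size $K$.

A segment of size $a$ has $a\ell$ ports. Write $Y=Y_1\cdots Y_K$. The *wires* are the cycles

$$[R_iY],\quad[YT_j],\quad[Y],\quad[Y_m],\quad[Y_mG_m],\quad[G_mZ_m].$$

The *cell* $(i,j)$ is the cycle that traverses $R_iYT_j$ and returns by a direct arc. The wires and the $M^2$ cells form a simple family on $O(M)$ ports.

Number the cells $e_1,\ldots,e_{M^2}$ arbitrarily. Let $\mathcal D_k$ consist of all wires and the first $k$ cells.

**Lemma 4 (Doubling).** *Let $1\le k<M^2$. Let $\zeta\in\mathrm{span}\,\mathcal D_k$ satisfy $\zeta\perp\mathcal D_{k-1}$ and $\langle\zeta,e_k\rangle=-v<0$. Then a run of $\mathcal D_k$ with tolerance 0 leads from $\zeta$ to a point where $e_{k+1}$ has weight at least $2v$.*

*Proof.* By scaling, assume that $v=1$. Let $e=e_k$ be cell $(i,j)$, and let $e'=e_{k+1}$ be cell $(i',j')$.

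*The initial weight of $e'$.* Let $\alpha$ be the coefficient of $e$ in the projection of $e'$ onto $\mathrm{span}\,\mathcal D_k$. Then $\langle\zeta,e'\rangle=-\alpha$. The residual of the projection has entry $-\alpha$ on the return arc of $e$, so

$$|\alpha|\le\mathrm{dist}(e',\mathrm{span}\,\mathcal D_k)\le\big\|e'-[R_{i'}Y]-[YT_{j'}]+[Y]\big\|=\sqrt{10}<4.\tag{7}$$

*An idealized run.* Let $\Sigma_{dd'}=\langle d,d'\rangle/(2\ell)$, and let $\bar\Sigma_{dd'}$ be the total size of the segments common to $d$ and $d'$. Then $|\Sigma_{dd'}-\bar\Sigma_{dd'}|\le1/\ell$.

Given coefficients $\bar\xi_d$, $d\in\mathcal D_k$, define the *voltage* of a segment as its size times the sum of the coefficients of the cycles that contain it. Then $(\bar\Sigma\bar\xi)_d$ is the sum of the voltages along $d$. Let $w^0$ be the vector of weights at $\zeta$, and let $\bar w=w^0+\bar\Sigma\bar\xi$.

Starting from $\bar\xi=0$, perform Steps $1_m$ and $2_m$ for each $m=1,\ldots,K$ in turn, and then Steps 3 and 4. In the table, $m'$ ranges over the indices other than $m$. Coefficients and voltages that are not listed remain constant.

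| Step | Time | Speeds of the coefficients | Voltages |
|---|---|---|---|
| $1_m$ | $t\in[0,1]$ | $e$: $3+\frac2K$; $[R_iY],[YT_j]$: $-3-\frac1K$; $[Y_{m'}]$: $3$; $[Y_mG_m]$: $2$; $[G_mZ_m]$: $-1$ | $R_i=T_j=G_m=t$; $Y_m=Z_m=-t$ |
| $2_m$ | $t\in[0,1]$ | $[R_iY],[YT_j]$: $-\frac1K$; $[Y_{m'}]$: $\frac2K$; $[Y_m]$: $2+\frac2K$; $[Y_mG_m]$: $-1$ | $R_i=T_j=G_m=1-t$; $Y_m=t-1$ |
| 3 | $t\in[0,\frac13]$ | all $[G_mZ_m]$: $2$; all $[Y_mG_m]$: $-1$ | $Y_m=-t$; $G_m=t$; $Z_m=2t-1$ |
| 4 | $t\in[0,\frac16]$ | $[R_{i'}Y],[YT_{j'}]$: $1$; all $[Y_mG_m]$: $-1$ | $R_{i'}=T_{j'}=Kt$; $Y_m=t-\frac13$; $G_m=\frac13-t$ |

Thus the segments $Z_m$ are charged one at a time from $e$, and then discharged in series.

The last column shows that $\bar w_d\le0$ for all $d\in\mathcal D_k$, and that $\bar w_d=0$ whenever $\bar\xi_d$ decreases. In Step 4, this uses the fact that no cycle of $\mathcal D_k$ contains both $R_{i'}$ and $T_{j'}$. At the end,

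$$(\bar\Sigma\bar\xi)_{e'}=K/6=7.\tag{8}$$

Write $\bar\xi=\xi^+-\bar\xi^-$, where the two terms are the cumulative increases and decreases. We have $|\xi^+|+|\bar\xi^-|\le B$, for an absolute constant $B$ that does not depend on $\ell$.

*The actual run.* Apply normal reflection from $\zeta$, with $x^+=\xi^+/(2\ell)$, and write $x^-=\xi^-/(2\ell)$. The weights are $w=w^0+\Sigma(\xi^+-\xi^-)$.

We first bound $|\xi^-|$. The entries of $\Sigma$ are at most $g=3K+1$, and they are at least $1/2$ for cycles that share a segment. When $d$ is being fired, $w_d=0\ge w^0_d$, so

$$(\Sigma\xi^-)_d\le(\Sigma\xi^+)_d\le gB.$$

Hence the sum of $\xi^-_d$ over the cycles containing any given segment never exceeds $2gB$. Every cycle contains some $Y_m$ or $G_m$, so $|\xi^-|\le4KgB$.

Let $\delta=\xi^--\bar\xi^-$. Then $\Sigma\delta=\bar w-w+(\Sigma-\bar\Sigma)\bar\xi$. In both systems, the weights of $\mathcal D_k$ are non-positive and firing occurs only at weight zero. Therefore $\dot\delta^T(\bar w-w)\le0$, and integration gives

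$$\delta^T\Sigma\delta\le\frac{2B}{\ell}\big(|\xi^-|+|\bar\xi^-|\big)=O(1/\ell),$$

uniformly in $M$ and $k$. By (7), (8) and the Cauchy–Schwarz inequality, the final weight of $e'$ is

$$\langle\zeta,e'\rangle+(\Sigma\bar\xi)_{e'}-(\Sigma\delta)_{e'}\ \ge\ -4+7-\frac B\ell-\sqrt{g\,\delta^T\Sigma\delta}.$$

This is at least 2 when $\ell$ is a sufficiently large absolute constant. ∎

To prove Theorem 2, start from the trivial run of $\mathcal D_0$. Alternate Lemma 3, with $J=\{e_k\}$ and $s=1$, and Lemma 4. This gives a run of $\mathcal D_k$ from $0$ to a point where $e_k$ has weight $-v_k$, with $v_1\ge1/2$ and $v_{k+1}\ge2v_k$.

For $k=M^2$, the endpoint has norm $\Omega(2^{M^2})$, because the cycles have bounded length. We may take $M$ proportional to $N$. Since $L=O(1)$ and $\Gamma\le2L|\mathcal D_{M^2}|=O(N^2)$, Proposition 1(a) completes the proof. ∎

### 6.4. Proof of Theorem 3

The run in Lemma 4 is not steady. For constant rates, we use a separate amplifier for each stage.

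Let $K$ now denote the number of stages. Take a segment $H_1$ with one port, segments $H_2,\ldots,H_{K+1}$ with 1201 ports each, and segments $F_k,O_k$, $k\le K$, with 50 ports each. The cycles

$$a_k=[H_kO_k],\qquad b_k=[F_kH_k],\qquad c_k=[F_kH_kO_kH_{k+1}],\qquad k\le K,$$

form a simple family on $1304K+1$ ports. Both $L$ and $\Gamma$ are bounded by absolute constants.

Let $\mathcal D_k$ now consist of $c_1,\ldots,c_K$ and of $a_j,b_j$ for $j\le k$. The following lemma is proved in Appendix A.

**Lemma 5 (Gain of a Stage).** *Let $1\le k<K$. Let $\zeta\in\mathrm{span}\,\mathcal D_k$ satisfy $\zeta\perp\mathcal D_{k-1}$ and $\langle\zeta,a_k+b_k\rangle=-v\le0$. Then $a_{k+1}$ and $b_{k+1}$ both have weight at least $5v/8$ at $\zeta$.*

Let $V_0=0$ and $V_k=\frac54V_{k-1}+\frac12$. We claim that for each $k<K$, there is a steady run of $\mathcal D_k$, with positive rates and tolerance $2-2^{-k}$, from $0$ to a point where $a_{k+1}$ and $b_{k+1}$ have weight at least $V_k$.

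The claim is trivial for $k=0$. Assume it for $k-1$, and apply Lemma 3 with $J=\{a_k,b_k\}$. By Lemma 5, the final weights of $a_{k+1}$ and $b_{k+1}$ are at least

$$\tfrac58(2V_{k-1}+1)=V_k+\tfrac18.$$

Now change the rates of $a_k$ and $b_k$ from zero to a small $\epsilon>0$, keeping the clock and the firings unchanged. The path moves uniformly by $O(\epsilon)$. For small $\epsilon$, the tolerance increases by at most $2^{-k}$, and the final weights fall by at most $1/8$. This proves the claim.

For $k=K-1$, the endpoint has norm $\Omega((5/4)^K)$. Take $K=\lfloor(N-1)/1304\rfloor$ and apply Proposition 1(b) to $\mathcal D_{K-1}$. We obtain $\|PQ(t^*)\|\ge2^{cN}$, and the backlog bound follows.

Finally, let $q\in\mathcal I(\lambda)$. Then $\lambda\in\mathrm{Conv}\,\mathcal S(q)$, so $\langle q,\lambda\rangle$ equals the maximum weight. Thus $I$ and all the matrices $I+d$ are maximizers, which gives $Pq=0$. Hence $\mathrm{dist}(Q(t^*),\mathcal I(\lambda))\ge\|PQ(t^*)\|$. ∎

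## 7. Discussion

### 7.1. Main Results

The bound (1) is uniform over rates and over time, and this uniformity requires a constant exponential in the network size. In Theorem 1(b), the cause is a nearly flat simplex of schedules. In Theorem 3, the cycles are well conditioned: the eigenvalues of their Gram matrix lie in $[1,\Gamma]$, with $\Gamma$ bounded. There, the growth comes from repeated charging on nested time scales.

### 7.2. Limitations

Our results are worst-case and asymptotic. The constant $c$ is small, and we have not optimized it. The arrivals are chosen against the scheduler, so the examples do not conflict with polynomial bounds for independent arrivals.

The examples also take a long time, and this is unavoidable. The argument of Section 5.2 gives $\frac{d}{dt}\|z\|^2\le4n\Theta$. With polynomially bounded rates and fluctuations, an exponential deviation therefore needs exponential time.

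### 7.3. Open Problems

For the switch with time-varying rates, a factor $\log N$ separates our two exponents. With constant rates, $C$ lies between $2^{\Omega(N)}$ and $2^{O(N^2\log N)}$. We do not know whether the correct exponent is closer to the number of ports or to the number of queues.

## Appendix A. Proof of Lemma 5

In the expansion of $\zeta$, let $x_j$ be the sum of the coefficients of $a_j$ and $b_j$, and let $\gamma_j$ be the coefficient of $c_j$. Thus $x_j=0$ for $j>k$. Set $\gamma_0=\gamma_{K+1}=0$, $y_j=x_j+\gamma_j$, and $h=2401$.

The ports and internal arcs of $H_j$ contribute $\eta_j$ to the weight of each cycle through $H_j$, where

$$\eta_1=y_1,\qquad\eta_j=h(y_j+\gamma_{j-1})\quad(j\ge2).$$

Each of $F_j$ and $O_j$, together with the arc joining it to $H_j$, accounts for 100 matrix entries. The cycles $a_j$, $b_j$ and $c_j$ have 3, 3 and 4 further entries, which they share with no other cycle. Therefore

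$$\langle\zeta,a_j+b_j\rangle=2\eta_j+103y_j+97\gamma_j,\qquad\langle\zeta,c_j\rangle=\eta_j+\eta_{j+1}+100y_j+104\gamma_j=0.\tag{9}$$

*Stages up to $k$.* We show that for each $j\le k$, we have $\eta_j=r_jy_j$ for some $r_j\in[0,25]$. This holds for $j=1$.

Assume it for $j$, and let $v_j=-\langle\zeta,a_j+b_j\rangle$. Eliminating $y_j$ from (9) gives

$$\eta_{j+1}=\omega_jv_j-\rho_j\gamma_j,\qquad\omega_j=\frac{r_j+100}{2r_j+103},\qquad\rho_j=104-97\omega_j.\tag{10}$$

Here $125/153\le\omega_j<1$, so $\omega_j\ge4/5$ and $0<\rho_j\le25$. If $j<k$, then $v_j=0$. Combining (10) with $\eta_{j+1}=h(y_{j+1}+\gamma_j)$ gives $r_{j+1}=h\rho_j/(h+\rho_j)\le25$.

*Stages beyond $k$.* For $k<j\le K$, the second equation in (9) becomes

$$\gamma_{j-1}+(2+204/h)\gamma_j+\gamma_{j+1}=0.$$

Since $204/h\ge1/12$ and $\gamma_{K+1}=0$, backward induction gives $\gamma_j=-\kappa_j\gamma_{j-1}$ with $0\le\kappa_j\le3/4$. Hence $\eta_{k+1}=Z\gamma_k$, where $Z=h(1-\kappa_{k+1})\ge600$.

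By (10), $\gamma_k=\omega_kv/(Z+\rho_k)\ge0$. The cycles $a_{k+1}$ and $b_{k+1}$ both have weight

$$\eta_{k+1}+100\gamma_{k+1}\ \ge\ (Z-100)\gamma_k\ \ge\ \frac45\cdot\frac{Z-100}{Z+25}\,v\ \ge\ \frac{16}{25}\,v\ \ge\ \frac58\,v.\qquad∎$$
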